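# Guessing Cost: Asymptotically Tight Bounds on the Number of Strategies Needed to Approximate All Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When guesses have unequal costs, the strategy that minimizes the $\rho$-th moment of the guessing cost depends on $\rho$. We ask how many strategies must be prepared for a given source on a finite alphabet so that, for every $\rho>0$, one of them is within a factor $1+\epsilon$ of the optimal $\rho$-th moment. We show that the worst-case answer is $(1+o(1))\,\epsilon^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$. In particular, the number is bounded independently of the alphabet size, the distribution and the costs. More precisely, the best factor that $k$ strategies can guarantee is $4$ for $k=1$, and is $1+(\ln k+O(\ln\ln k))/k$ for large $k$. One ingredient is a mismatch inequality: a strategy that is optimal for the $\rho$-th moment is within a factor $\max\{\sigma/\rho,\rho/\sigma\}$ of optimal for the $\sigma$-th moment, and no smaller function of $\sigma/\rho$ has this property. In contrast, if arbitrary positive combinations of moments must be served, no fixed number of strategies guarantees a factor below $e$. The upper bounds are existence results. They remain valid with finite side information and with monotone non-additive costs, which arise when a lost data piece is searched for over shared links.

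## I. Introduction

A guesser who wants to learn a random variable $X$ tests its possible values one at a time until the right one is found. Massey [2] and Arikan [3] related the number of tests, called the guesswork, to the Shannon and Rényi entropies of $X$. In their setting the strategy is never in doubt. Testing the values from the most likely to the least likely minimizes all moments of the guesswork at once.

Arslan and Haytaoglu [1] attached a cost to each value and studied the moments of the accumulated *guessing cost*. They bounded these moments by Rényi entropies and applied the bounds to data repair. They also pointed out that the optimal strategy may now change with the moment order $\rho$, so that the usual stochastic dominance argument is lost [1, Sec. II]. This raises a quantitative question. If one strategy cannot serve all moments, how many are needed? We answer this question to leading order.

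### A. Background and Past Work

The guessing cost is also a scheduling objective. If costs are read as processing times and probabilities as weights, its $\rho$-th moment is the weighted sum of the $\rho$-th powers of the completion times on one machine. For $\rho=1$ it is optimal to sort by the ratio of probability to cost [4], and for fixed $\rho$ an approximation scheme is known [5]. Höhn and Jacobs [6] determined the worst-case loss of the ratio rule for convex and concave objectives. For the $\sigma$-th moment this loss grows almost linearly in $\sigma$.

The closest work is that of Epstein et al. [7]. They constructed one order that is within a factor $4$ of optimal for all nondecreasing objectives, and a random order that achieves $e$. They also showed, through online bidding [8], that these constants are best possible for that class. To our knowledge, these were the best guarantees for all moments simultaneously.

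Short lists of solutions, called portfolios, have been studied for norms of cost vectors. In dimension $d$, a list of $O(\epsilon^{-1}\log d)$ solutions approximates all $L_p$ norms within $1+\epsilon$; see [9], [10]. That bound grows with the dimension. Moreover, a factor $1+\epsilon$ on the norm gives only $(1+\epsilon)^\rho$ on the moment. We have not found an earlier result in which a list of bounded size approximates all moments with a factor tending to one.

### B. Motivating Example and Contribution

Suppose that a data piece is held by one of two nodes, with probabilities $1/3$ and $2/3$, and that the probing costs are $1$ and $3$. Probing the cheap node first gives mean cost $3$ and third moment $43$. The opposite order gives $10/3$ and $118/3$. A user concerned with the average and a user concerned with large delays therefore prefer different orders. A base station that serves all such users would like to prepare a short list of orders in advance.

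Let $\kappa_k$ be the best factor that a list of $k$ strategies, designed for the source, can guarantee for all moments. Our main result (Theorems 3.2 and 3.3) is that

$$
1+\frac{\ln k+1}{k}\;\le\;\frac{(k+1)^{1+1/k}}{k}\;\le\;\kappa_k\;\le\;1+\frac{\ln k+\frac32\ln\ln k+O(1)}{k}\qquad(k\to\infty). \tag{1}
$$

The upper bound is the main contribution. It relies on a new mismatch inequality that compares the optimal strategies of two different moments (Theorem 3.1). It is also special to single moments. For positive combinations of moments, the corresponding factor tends to $e$ rather than to $1$ (Theorem 3.4).

Several tools are borrowed. Cutting and recombining schedules goes back at least to [11], and the form used here extends the construction in [7]. Our lower bounds adapt the reduction from bidding in [7]. The constant $(k+1)^{1+1/k}/k$, and the potential function that yields it, come from the work of Kupavskii and Welzl on parallel search [12]. Assigning scales cyclically to $k$ agents is also familiar from that area [13].

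### C. Organization

Section II states the problem and gives a rule for splicing strategies. Section III presents the bounds. Section IV extends them to a distributed storage setting, and Section V lists open problems. The longer proofs are in the appendices.

### D. Notation

We write $[M]=\{1,\dots,M\}$, $z^+=\max\{z,0\}$ and $y\wedge z=\min\{y,z\}$. The expectation of $Z$ restricted to an event $A$ is $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. The constants in $O(\cdot)$ are absolute.

## II. Problem Statement and Guessing Strategies

A *source* consists of a random variable $X$ on a finite set $\mathcal X$ of size $M$, together with costs $c_x\ge1$. A strategy is a bijection $\mathcal G:\mathcal X\to[M]$, and its guessing cost is

$$
C_{\mathcal G}(x)=\sum_{x':\,\mathcal G(x')\le\mathcal G(x)}c_{x'} .
$$

We abbreviate $C_{\mathcal G}(X)$ to $C_{\mathcal G}$ and put

$$
J_{\mathcal G}(\rho)=\mathbb E[C_{\mathcal G}^{\rho}],\qquad V(\rho)=\min_{\mathcal G}J_{\mathcal G}(\rho).
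$$

The symbol $\mathcal G^*_\rho$ denotes any global minimizer.

**Definition 2.1.** For $k\ge1$, let

$$
\kappa_k=\sup_{\text{sources}}\ \min_{\mathcal G_1,\dots,\mathcal G_k}\ \sup_{\rho>0}\ \min_{i\in[k]}\ \frac{J_{\mathcal G_i}(\rho)}{V(\rho)} .
$$

For $\epsilon>0$, let $N(\epsilon)$ be the least $k$ with $\kappa_k\le1+\epsilon$.

The supremum is over alphabets of all sizes. It therefore includes sequences $(X_1,\dots,X_n)$ of any length, with any dependence and any assignment of costs.

Our upper bounds rest on the following operation. It builds a strategy whose last guesses follow $\mathcal G_1$, whose preceding guesses follow $\mathcal G_2$, and so on.

**Proposition 2.1 (Splicing).** *Let $\mathcal G_1,\dots,\mathcal G_m$ be strategies. Let $t_0=\infty$, let $t_1,\dots,t_{m-1}\ge0$, and let $t_m=0$. Denote by $j(x)$ the least $j$ with $C_{\mathcal G_j}(x)>t_j$. There is a strategy $\mathcal G$ such that*

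$$
C_{\mathcal G}(x)\le C_{\mathcal G_{j(x)}}(x)\wedge t_{j(x)-1}\qquad\text{for all }x .
$$

*Consequently, for every $\sigma>0$,*

$$
J_{\mathcal G}(\sigma)\le\sum_{j=1}^m\mathbb E\big[(C_{\mathcal G_j}\wedge t_{j-1})^\sigma;\ C_{\mathcal G_j}>t_j\big]. \tag{2}
$$

For two strategies $\mathcal H,\mathcal F$ and one threshold $t$, we speak of *splicing $\mathcal H$ above $t$ with $\mathcal F$ below $t$*. In this case (2) reads

$$
J_{\mathcal G}(\sigma)\le\mathbb E[C_{\mathcal H}^\sigma;\,C_{\mathcal H}>t]+\mathbb E[(C_{\mathcal F}\wedge t)^\sigma]. \tag{3}
$$

The next statement is due to Epstein et al. [7]. Part (b) is their random order with its shift restricted to $k$ values.

**Proposition 2.2.** *Let $f$ range over the continuous nondecreasing functions on $[0,\infty)$ with $f(0)=0$. For every source:*

*(a) There is a strategy $\mathcal U$ with $\mathbb Ef(C_{\mathcal U})\le4\min_{\mathcal G}\mathbb Ef(C_{\mathcal G})$ for all $f$.*

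*(b) For every $k$ there are $\mathcal U_1,\dots,\mathcal U_k$ with $\min_i\mathbb Ef(C_{\mathcal U_i})\le e^{1+1/k}\min_{\mathcal G}\mathbb Ef(C_{\mathcal G})$ for all $f$.*

*Proof.* Both propositions are proved in Appendix A. ∎

## III. Bounds on the Number of Strategies

### A. Optimizing the Wrong Moment

We first measure the loss from designing for one moment and being evaluated by another.

**Theorem 3.1.** *For every source, all $\rho,\sigma>0$ and every minimizer $\mathcal G^*_\rho$,*

$$
J_{\mathcal G^*_\rho}(\sigma)\le\max\Big\{\frac\sigma\rho,\frac\rho\sigma\Big\}\,V(\sigma). \tag{4}
$$

*For each fixed value of $\sigma/\rho$, no smaller factor is valid for all sources and all $\rho$.*

*Proof.* See Appendix B. ∎

For $\rho=1$, the analysis in [6] gives finer constants. Theorem 3.1 covers every design order $\rho$, and its examples of tightness have $\rho\to\infty$.

The numerical comparisons in [1] use the normalized quantity $\frac1\sigma\ln J_{\mathcal G}(\sigma)$. For this quantity and $\sigma\ge1$, one grid of design orders works for all sources.

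**Corollary 3.1.** *For every source and every $\sigma\ge1$, one of the $k$ strategies $\mathcal G^*_{k/j}$, $j\in[k]$, satisfies $\frac1\sigma\ln J_{\mathcal G}(\sigma)\le\frac1\sigma\ln V(\sigma)+\frac1k$.*

*Proof.* Take $j=\lceil k/\sigma\rceil$ and $\rho=k/j\le\sigma$. By (4), the excess is at most $\frac1\sigma\ln\frac\sigma\rho\le\frac1\rho-\frac1\sigma\le\frac1k$. ∎

### B. Lower and Upper Bounds

For the moments themselves, (4) serves a range $\rho_1\le\rho\le\rho_2$, with $\rho_1<\rho_2$, within $1+\epsilon$ using $\lceil\ln(\rho_2/\rho_1)/(2\ln(1+\epsilon))\rceil$ strategies. This count diverges as the range grows. The next two theorems determine what is possible on the whole half-line.

**Theorem 3.2.** *For every $k\ge1$,*

$$
\kappa_k\ge\frac{(k+1)^{1+1/k}}{k}\ge1+\frac{\ln k+1}{k}.
$$

*In particular, by Proposition 2.2(a), $\kappa_1=4$.*

*Proof.* See Appendix C. ∎

**Theorem 3.3.** *There are absolute constants $k_0$ and $c_0$ such that, for $k\ge k_0$,*

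$$
\kappa_k\le1+\frac{\ln k+\frac32\ln\ln k+c_0}{k}.
$$

*Proof.* See Appendix D. ∎

The proof cuts the half-line into as few intervals as possible, each served by one strategy. The number of intervals is unbounded over sources. However, minimality forces intervals that are $k$ places apart to depend on almost disjoint ranges of the accumulated cost. Their strategies can then be spliced into one, at an additional relative loss of $O(1/k)$. Doing so for each residue class modulo $k$ leaves $k$ strategies.

**Corollary 3.2.** *For all sufficiently small $\epsilon$,*

$$
\frac1\epsilon\ln\frac1\epsilon\;\le\;N(\epsilon)\;\le\;\Big\lceil\frac1\epsilon\Big(\ln\frac1\epsilon+3\ln\ln\frac1\epsilon\Big)\Big\rceil .
$$

*Proof.* If $\kappa_k\le1+\epsilon$, Theorem 3.2 gives $k\ge(\ln k+1)/\epsilon$. Hence $k\ge1/\epsilon$, and substituting this back gives the lower bound. When $k$ equals the stated upper bound, the numerator in Theorem 3.3 is $\ln\frac1\epsilon+\frac52\ln\ln\frac1\epsilon+O(1)$, which is at most $k\epsilon$ for small $\epsilon$. ∎

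**Remark 3.1.** The lower bound is a worst-case statement. Its sources have widely spread integer costs and are tested at large values of $\rho$. A particular source may need far fewer strategies. With equal costs, one is enough.

### C. Combinations of Moments

Define $\tilde\kappa_k$ in the same way as $\kappa_k$, but with the supremum over $\rho$ replaced by a supremum over all objectives $\mathbb Ef(C_{\mathcal G})$ with $f(t)=\sum_ia_it^{\rho_i}$. Here $a_i,\rho_i>0$, and the number of terms is finite but unrestricted.

**Theorem 3.4.** *For every $k\ge1$, we have $e\le\tilde\kappa_k\le e^{1+1/k}$.*

*Proof.* The upper bound is Proposition 2.2(b). The lower bound is proved in Appendix E. ∎

Thus Theorem 3.3 cannot be derived from a guarantee for all nondecreasing objectives. The convergence of $\kappa_k$ to one depends on the moments forming an ordered one-parameter family.

## IV. An Application: Locating Data over Shared Links

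Consider a node that must locate a missing data piece, as in the motivating scenario of [1]. Exactly one candidate $X\in\mathcal X$ is the right one. The node observes a report $Y$ from the base station, which takes finitely many values and may be correlated with $X$. Probing a candidate requires opening some links, and a link that is already open need not be paid for again. The total cost is then no longer additive.

We model this by a set function $c_y(S)$, which gives the cost of probing the candidates in $S$ when $Y=y$. We assume only that $c_y$ is nondecreasing under inclusion and positive on nonempty sets. A strategy now specifies one order for each $y$. Its guessing cost is $c_Y(S)$, where $S$ is the set probed up to and including $X$. Moments are taken over $(X,Y)$.

**Theorem 4.1.** *Theorems 3.1–3.4 and Corollaries 3.1 and 3.2 hold for this class of sources. The member of the list that is used for a given objective does not depend on $Y$.*

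*Proof.* The proof of Proposition 2.1 uses only inclusions between sets of guessed values and the monotonicity of their cost. It can therefore be applied for each $y$ separately, with the same thresholds, and (2) continues to hold. The proofs of the upper bounds use only Proposition 2.1, the positivity of the guessing cost, and the finiteness of the sets of outcomes and strategies. The lower bounds persist because additive costs with constant $Y$ are a special case. ∎

A base station can therefore prepare one table of probing rules for all users, whatever moment each of them wishes to control. To guarantee a factor $1+\epsilon$, an index into this table needs

$$
\log_2N(\epsilon)=\log_2\frac1\epsilon+\log_2\ln\frac1\epsilon+o(1)
$$

bits in the worst case, regardless of the size of the network. The assumption of a single right candidate is used in the splicing rule. We make no claim about the LDPC repair model of [1], in which several check relations may be usable at once.

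## V. Conclusions and Future Work

Unequal costs destroy the common optimal strategy of classical guesswork, but only a bounded number of strategies is needed to restore any given accuracy. We determined this number to leading order, together with the sharp loss from optimizing the wrong moment as a function of the ratio of the two orders.

Two questions remain. First, the bounds in (1) differ by $O((\ln\ln k)/k)$, and we do not know whether $\kappa_k=(k+1)^{1+1/k}/k$ for $k\ge2$. Second, our construction uses exact minimizers. We have not shown that a comparable list can be found in polynomial time, although the approximation scheme of [5] is a natural starting point for additive costs.

## Appendix A: Proof of Propositions 2.1 and 2.2

*Proposition 2.1.* The index $j(x)$ exists because $t_m=0$. Let $\mathcal G$ guess the classes $\{x:j(x)=j\}$ in the order $j=m,m-1,\dots,1$, and let it order class $j$ according to $\mathcal G_j$. Fix $x$ and put $j=j(x)$. Let $S$ be the set guessed up to and including $x$.

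Take $x'\in S$. If $j(x')=j$, then $\mathcal G_j(x')\le\mathcal G_j(x)$ by construction. Otherwise $j(x')>j$, so $C_{\mathcal G_j}(x')\le t_j<C_{\mathcal G_j}(x)$, and again $x'$ precedes $x$ in $\mathcal G_j$. Hence $S$ lies in the prefix of $\mathcal G_j$ that ends at $x$, and $C_{\mathcal G}(x)\le C_{\mathcal G_j}(x)$.

If $j>1$, every $x'\in S$ has $C_{\mathcal G_{j-1}}(x')\le t_{j-1}$. So $S$ also lies in a prefix of $\mathcal G_{j-1}$ of cost at most $t_{j-1}$. This proves the pointwise bound, and (2) follows by taking expectations. ∎

*Proposition 2.2.* Let $W(t)=\min_{\mathcal G}\Pr(C_{\mathcal G}>t)$. This is a nonincreasing, right-continuous step function. Fix $b>1$ and $\theta\in[0,1)$. Choose consecutive terms $u_1<\dots<u_m$ of the sequence $(b^{i+\theta})_{i\in\mathbb Z}$ such that $u_1$ is below every positive point probability and $u_m\ge1$. Put

$$
t_i=\min\{t\ge0:W(t)\le u_i\},
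$$

and choose $\mathcal G_i$ attaining $W(t_i)$. The $t_i$ are nonincreasing, $t_m=0$ and $W(t_1)=0$.

Let $\mathcal U$ be the splice of these strategies at these thresholds. If $t\ge t_i$ and $C_{\mathcal U}(x)>t$, then $t_{j(x)-1}>t_i$, and so $j(x)\le i$. Therefore

$$
\Pr(C_{\mathcal U}>t)\le\sum_{j\le i}W(t_j)\qquad\text{for }t\ge t_i .
$$

If $W(t)=0$, we take $i=1$ and the probability is zero. Otherwise, let $u_i$ be the least term that is at least $W(t)$. Then $t\ge t_i$, and

$$
\Pr(C_{\mathcal U}>t)\le\frac b{b-1}\,u_i .
$$

For $b=2$ this is at most $4W(t)$. For $b=e$, its average over $\theta=0,\frac1k,\dots,\frac{k-1}k$ is at most

$$
\frac e{e-1}\cdot\frac1k\sum_{j=1}^ke^{j/k}\,W(t)\le e^{1+1/k}\,W(t).
$$

Both claims follow from $\mathbb Ef(C)=\int_0^\infty\Pr(C>t)\,df(t)$. ∎

## Appendix B: Proof of Theorem 3.1

*The case $\sigma>\rho$.* Let $\mathcal G=\mathcal G^*_\rho$ and $\mathcal H=\mathcal G^*_\sigma$. Splicing $\mathcal H$ above $u$ with $\mathcal G$ below $u$ cannot improve the $\rho$-th moment of $\mathcal G$. By (3),

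$$
\mathbb E[(C_{\mathcal G}^\rho-u^\rho)^+]\le\mathbb E[C_{\mathcal H}^\rho;\,C_{\mathcal H}>u]\qquad\text{for all }u>0 .
$$

Multiply by $(\sigma-\rho)u^{\sigma-\rho-1}$ and integrate over $u>0$. The left side becomes $(\rho/\sigma)J_{\mathcal G}(\sigma)$ and the right side becomes $V(\sigma)$. This is (4).

*The case $\sigma<\rho$.* We prove a version for nearly optimal strategies, which is also needed in Appendix D.

**Lemma B.1.** *Let $0<\gamma<\beta$ and $t>0$. If $J_{\mathcal H}(\beta)\le(1+\eta)V(\beta)$, then*

$$
\mathbb E[C_{\mathcal H}^\gamma;\,C_{\mathcal H}>t]\le\frac\beta\gamma\,V(\gamma)+\eta\,V(\beta)\,t^{\gamma-\beta}.
$$

*Proof.* Splice $\mathcal H$ above $u$ with $\mathcal F=\mathcal G^*_\gamma$ below $u$. The result has $\beta$-th moment at least $V(\beta)$, so (3) gives

$$
\mathbb E[C_{\mathcal H}^\beta;\,C_{\mathcal H}\le u]\le\mathbb E[(C_{\mathcal F}\wedge u)^\beta]+\eta V(\beta).
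$$

Multiply by $(\beta-\gamma)u^{\gamma-\beta-1}$ and integrate over $u>t$. The left side becomes $\mathbb E[C_{\mathcal H}^\beta\max\{C_{\mathcal H},t\}^{\gamma-\beta}]$, which is at least $\mathbb E[C_{\mathcal H}^\gamma;C_{\mathcal H}>t]$. On the right side we use

$$
\int_0^\infty(z\wedge u)^\beta(\beta-\gamma)u^{\gamma-\beta-1}\,du=\frac\beta\gamma\,z^\gamma . \qquad∎
$$

Taking $\beta=\rho$, $\gamma=\sigma$, $\eta=0$ and letting $t\to0$ completes the proof of (4).

*Tightness.* Fix $a=\sigma/\rho\ne1$. Take $n$ symbols of cost $1$ and probability $1/(n+w)$, and one symbol of cost $K$ and probability $w/(n+w)$. Put $T=K+n$ and $h(\theta)=1/(1-e^{-\theta})$. If $\mathcal G$ guesses $m$ cheap symbols after the expensive one, then for fixed $\theta>0$, as $K\to\infty$,

$$
(n+w)\,T^{-\theta T}J_{\mathcal G}(\theta T)\ \to\ \sum_{i=0}^{m-1}e^{-\theta i}+we^{-\theta m}=h(\theta)+(w-h(\theta))\,e^{-\theta m}.
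$$

Let $\rho=\theta T$ and $\sigma=a\theta T$.

If $a>1$, take $w<h(\theta)$. For large $K$, every $\rho$-optimal strategy has $m=0$. Compare it at order $\sigma$ with $m=n$. Letting $K\to\infty$, then $n\to\infty$, and then $w\uparrow h(\theta)$, the ratio tends to $h(\theta)/h(a\theta)$.

If $a<1$, take $w>h(\theta)$. Now every $\rho$-optimal strategy has $m=n$ for large $K$. Comparing with $m=0$ and letting $w\downarrow h(\theta)$ gives the limit $h(a\theta)/h(\theta)$.

As $\theta\to0$, these limits tend to $a$ and $1/a$, respectively. ∎

## Appendix C: Proof of Theorem 3.2

We first show that moments can imitate a bidding problem. Given weights $0<w_1<\dots<w_n$ with sum $\bar w$, consider the source on $[n]$ with $\Pr(X=j)=w_j/\bar w$ and $c_j=K^j$, where $K\ge2$ is an integer. Put

$$
T=\sum_{j=1}^nK^j,\qquad\rho_j=T/K^{j-1/2},\qquad f_j(t)=\bar w\,(t/T)^{\rho_j}.
$$

For a strategy $\mathcal G$, consider the suffix that starts at the last-guessed symbol of index at least $j$. Let $S_{\mathcal G}(j)$ be its total weight. Clearly $\min_{\mathcal G}S_{\mathcal G}(j)=w_j$.

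**Lemma C.1.** *For all $\mathcal G$ and $j$, we have $\mathbb Ef_j(C_{\mathcal G})\to S_{\mathcal G}(j)$ as $K\to\infty$.*

*Proof.* Write $C_{\mathcal G}(x)=T-D$, where $D$ is the cost of the symbols after $x$. If $x$ is in the suffix, then $D\le2K^{j-1}$. Since $\rho_j\ge1$, Bernoulli's inequality gives $(1-D/T)^{\rho_j}\ge1-2/\sqrt K$. If $x$ is not in the suffix, then $D\ge K^j$, and $(1-D/T)^{\rho_j}\le e^{-\sqrt K}$. ∎

Let $\kappa^*=(k+1)^{1+1/k}/k$, and suppose that $\kappa_k<\kappa^*$. Choose $r>1$ and $\delta>0$ with $\lambda:=\kappa_kr+\delta<\kappa^*$, and take $w_j=r^j$. For fixed $n$ there are finitely many lists, so one list achieves the factor $\kappa_k$ for infinitely many $K$. By Lemma C.1, its members satisfy

$$
\min_{a\in[k]}S_{\mathcal G_a}(j)\le\kappa_k\,r^j\qquad\text{for all }j\in[n]. \tag{5}
$$

We now use the potential of [12]. Give each strategy an initial load $s_a=\delta$. Put $j_0=0$ and write $z_i=r^{j_i}$. While $j_i<n$, perform the following step. Choose $a$ satisfying (5) for $j=j_i+1$. Let $j_{i+1}$ be the last-guessed symbol of $\mathcal G_a$ with index above $j_i$, and add $z_{i+1}$ to $s_a$.

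Every symbol previously charged to $a$ was the last one in $\mathcal G_a$ above a smaller threshold. It is therefore guessed after $j_{i+1}$. Hence the new load satisfies

$$
s_a\le\delta+S_{\mathcal G_a}(j_i+1)\le\lambda z_i . \tag{6}
$$

Let $\Pi_i=z_i^{-k}\prod_as_a$, evaluated after $i$ steps. Then $\Pi_0=\delta^k$, and (6) gives $\Pi_i\le\lambda^k$ for all $i$. Put $y=z_{i+1}/z_i$. By (6), $y<\lambda$, and the updated load is multiplied by at least $1/(1-y/\lambda)$. Thus

$$
\frac{\Pi_{i+1}}{\Pi_i}\ge\frac1{y^k(1-y/\lambda)}\ge\frac{(k+1)^{k+1}}{k^k\lambda^k}=\Big(\frac{\kappa^*}\lambda\Big)^k>1 .
$$

So the number of steps is bounded independently of $n$. But each step multiplies $z_i$ by less than $\lambda$, and the process ends at $r^n$. This is a contradiction for large $n$.

Finally, $\kappa^*\ge(1+\frac1k)(1+\frac{\ln(k+1)}k)\ge1+\frac{\ln k+1}k$. ∎

## Appendix D: Proof of Theorem 3.3

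Put

$$
L=\ln k,\qquad\delta=\frac{L+\frac32\ln L+4}k,\qquad\eta=e^\delta-1+\frac4k .
$$

Then $\eta=(L+\frac32\ln L+O(1))/k$. We take $k$ large enough that $L\ge3$, $\delta\le0.15$ and $\eta\le2L/k\le1$. An interval is *served* by $\mathcal H$ if $J_{\mathcal H}\le(1+\eta)V$ throughout it. It is *served* if such an $\mathcal H$ exists.

Let $\Psi=J_{\mathcal U}$, with $\mathcal U$ from Proposition 2.2(a). Then $V\le\Psi\le4V$. For $t>0$, define

$$
R_t(\sigma)=\Psi(\sigma)\,t^{-\sigma}.
$$

By Hölder's inequality, $R_t$ is log-convex. Hence, for $\sigma_1<\sigma_2$, the inequality $R_t(\sigma_1)\ge R_t(\sigma_2)$ implies that $R_t$ is nonincreasing on $(0,\sigma_1]$. The reverse inequality implies that it is nondecreasing on $[\sigma_2,\infty)$.

With an interval $[\alpha,\beta]\subset(0,\infty)$ we associate the numbers

$$
\gamma=\frac\beta L,\qquad\tau=\Big(\frac{\Psi(\beta)}{\Psi(\gamma)}\Big)^{1/(\beta-\gamma)},\qquad\Lambda=\ln\frac{R_\tau(\alpha)}{R_\tau(\gamma)} .
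$$

For every $t>0$, they satisfy

$$
\frac{R_t(\beta)}{R_t(\gamma)}=\Big(\frac\tau t\Big)^{\beta-\gamma},\qquad\frac{R_t(\alpha)}{R_t(\gamma)}=e^\Lambda\Big(\frac t\tau\Big)^{\gamma-\alpha}. \tag{7}
$$

The interval is called *wide* if $\alpha<\gamma$ and $\Lambda\ge L+\ln L$. We show that an interval that is not wide needs few strategies, and that strategies separated by wide intervals can be merged.

**Lemma D.1.** *An interval $[\alpha,\beta]$ that is not wide is a union of at most $k-2$ served intervals.*

*Proof.* By Theorem 3.1, $\mathcal G^*_\rho$ serves $[\rho e^{-\delta},\rho e^\delta]$. Hence $[\gamma,\beta]$ is covered by at most $1+(\ln L)/(2\delta)$ served intervals. If $\alpha\ge\gamma$, no further intervals are needed.

Suppose that $\alpha<\gamma$, so that $\Lambda<L+\ln L$. Put $t=\tau e^{L/(\beta-\gamma)}$. For $\sigma\le\gamma$ we have $R_\tau(\sigma)\ge R_\tau(\gamma)=R_\tau(\beta)$, and so

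$$
\mathbb E[C_{\mathcal U}^\sigma;\,C_{\mathcal U}>t]\le\Psi(\beta)\,t^{\sigma-\beta}=\tau^\sigma R_\tau(\beta)\,e^{-L\frac{\beta-\sigma}{\beta-\gamma}}\le\frac{\Psi(\sigma)}k\le\frac{4V(\sigma)}k .
$$

Let $\mathcal H_\rho$ splice $\mathcal U$ above $t$ with $\mathcal G^*_\rho$ below $t$, and let $q(\sigma)=V(\sigma)t^{-\sigma}$. For $\rho\le\sigma\le\gamma$, inequality (3) gives

$$
J_{\mathcal H_\rho}(\sigma)\le\frac{4V(\sigma)}k+V(\rho)\,t^{\sigma-\rho}=\Big(\frac4k+\frac{q(\rho)}{q(\sigma)}\Big)V(\sigma).
$$

The function $q$ is continuous. Starting at $\rho_0=\alpha$, let $\rho_{i+1}$ be the first point of $[\rho_i,\gamma]$ at which $q$ equals $e^{-\delta}q(\rho_i)$. If there is no such point, let $\rho_{i+1}=\gamma$. We stop on reaching $\gamma$. By the last display, $\mathcal H_{\rho_i}$ serves $[\rho_i,\rho_{i+1}]$.

For all $\sigma\in[\alpha,\gamma]$,

$$
\frac{q(\alpha)}{q(\sigma)}\le4\,\frac{R_\tau(\alpha)}{R_\tau(\sigma)}\Big(\frac t\tau\Big)^{\sigma-\alpha}\le4e^\Lambda e^{L/(L-1)}\le4e^2kL .
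$$

Thus at most $1+(L+\ln L+2+\ln4)/\delta$ intervals are produced. Since $2+\ln4<3.4$, the total for $[\alpha,\beta]$ is at most

$$
2+\frac{L+\frac32\ln L+3.4}\delta=2+k-\frac{0.6}\delta\le k-2 . \qquad∎
$$

**Lemma D.2.** *If $[\alpha,\beta]$ is wide and $R_t$ is monotone on it, then $R_t(\alpha)$ and $R_t(\beta)$ differ by a factor of at least $2$.*

*Proof.* Suppose that $R_t$ is nonincreasing. The first identity in (7) gives $t\ge\tau$. The second then gives $R_t(\alpha)/R_t(\beta)\ge R_t(\alpha)/R_t(\gamma)\ge e^\Lambda\ge2$.

Suppose that $R_t$ is nondecreasing. The second identity gives $(\tau/t)^{\gamma-\alpha}\ge e^\Lambda$. Since $\beta-\gamma\ge\gamma-\alpha$, the first gives $R_t(\beta)/R_t(\alpha)\ge R_t(\beta)/R_t(\gamma)\ge e^\Lambda\ge2$. ∎

The next lemma bounds the error caused by changing strategies across one wide interval. The strategy $\mathcal F$ is placed between the two strategies being joined.

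**Lemma D.3.** *Let $[\alpha,\beta]$ be wide, and suppose that $J_{\mathcal H^-}(\alpha)\le(1+\eta)V(\alpha)$ and $J_{\mathcal H^+}(\beta)\le(1+\eta)V(\beta)$. Put $\mathcal F=\mathcal G^*_\gamma$ and*

$$
t^+=\tau e^{-L/(\beta-\gamma)},\qquad t^-=\tau e^{-(\Lambda+L)/(\beta-\alpha)} .
$$

*Define*

$$
A(\sigma)=\mathbb E[C_{\mathcal H^+}^\sigma;\,C_{\mathcal H^+}>t^+]+\mathbb E[C_{\mathcal F}^\sigma;\,C_{\mathcal F}>t^-],
$$

$$
B(\sigma)=\mathbb E[(C_{\mathcal F}\wedge t^+)^\sigma]+\mathbb E[(C_{\mathcal H^-}\wedge t^-)^\sigma].
$$

*Then $R_{t^-}$ is nonincreasing on $(0,\alpha]$, $R_{t^+}$ is nondecreasing on $[\beta,\infty)$, and*

$$
\frac{A(\sigma)}{\Psi(\sigma)}\le\frac{81}k\,\frac{R_{t^-}(\alpha)}{R_{t^-}(\sigma)}\quad(\sigma\le\alpha),\qquad\frac{B(\sigma)}{\Psi(\sigma)}\le\frac3k\,\frac{R_{t^+}(\beta)}{R_{t^+}(\sigma)}\quad(\sigma\ge\beta). \tag{8}
$$

*Proof.* We have $t^-\le t^+$, because $(\Lambda+L)/(\beta-\alpha)\ge2L/\beta\ge L/(\beta-\gamma)$.

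We begin with $A$. Since $\Psi(\beta)(t^+)^{\gamma-\beta}=k\Psi(\gamma)$, Lemma B.1 gives

$$
\mathbb E[C_{\mathcal H^+}^\gamma;\,C_{\mathcal H^+}>t^+]\le(L+\eta k)\,\Psi(\gamma)\le3L\,\Psi(\gamma).
$$

Hence $A(\gamma)\le4L\Psi(\gamma)$. Both costs in $A$ exceed $t^-$ on their respective events. For $\sigma\le\gamma$ it follows that

$$
A(\sigma)\le4L\,\Psi(\gamma)\,(t^-)^{\sigma-\gamma}=4L\,\Psi(\sigma)\,\frac{R_{t^-}(\gamma)}{R_{t^-}(\sigma)} .
$$

Using (7), the bound $(\gamma-\alpha)/(\beta-\alpha)\le1/L$, and $\Lambda\ge L+\ln L$, we obtain

$$
\frac{R_{t^-}(\gamma)}{R_{t^-}(\alpha)}\le\exp\Big(-\Lambda+\frac{\Lambda+L}L\Big)\le\frac{e^{2+(\ln L)/L}}{kL}\le\frac{e^3}{kL}<1 .
$$

This proves that $R_{t^-}$ is nonincreasing on $(0,\alpha]$. It also proves the first bound in (8), since $4e^3<81$.

For $B$, the definitions of $t^+$ and $t^-$ give

$$
B(\beta)\le\Psi(\gamma)\,(t^+)^{\beta-\gamma}+2\Psi(\alpha)\,(t^-)^{\beta-\alpha}=\frac{\Psi(\beta)}k+\frac{2\Psi(\beta)}k .
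$$

For $\sigma\ge\beta$ we have $B(\sigma)\le B(\beta)(t^+)^{\sigma-\beta}$, which yields the second bound in (8). Finally, (7) gives $R_{t^+}(\beta)/R_{t^+}(\gamma)=k>1$. So $R_{t^+}$ is nondecreasing on $[\beta,\infty)$. ∎

**Lemma D.4.** *Let $I_1,\dots,I_m$ be served intervals, closed in $(0,\infty)$ and listed from right to left. Suppose that each gap $[\alpha_j,\beta_j]=[\max I_{j+1},\min I_j]$ is wide. Then one strategy $\mathcal G$ satisfies $J_{\mathcal G}\le(1+\eta+672/k)V$ on $I_1\cup\dots\cup I_m$.*

*Proof.* Let $\mathcal H_j$ serve $I_j$. Apply Lemma D.3 to gap $j$ with $\mathcal H^+=\mathcal H_j$ and $\mathcal H^-=\mathcal H_{j+1}$, obtaining $\mathcal F_j$, $t_j^\pm$, $A_j$ and $B_j$. Let $\mathcal G$ be the splice of

$$
\mathcal H_1,\ \mathcal F_1,\ \mathcal H_2,\ \dots,\ \mathcal F_{m-1},\ \mathcal H_m\qquad\text{at the thresholds}\qquad t_1^+,\ t_1^-,\ t_2^+,\ \dots,\ t_{m-1}^-,\ 0 .
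$$

Fix $\sigma\in I_i$ and consider the terms of (2). The term of $\mathcal H_i$ is at most $J_{\mathcal H_i}(\sigma)$. For $j<i$, the terms of $\mathcal H_j$ and $\mathcal F_j$ sum to at most $A_j(\sigma)$. For $i\le j<m$, the terms of $\mathcal F_j$ and $\mathcal H_{j+1}$ sum to at most $B_j(\sigma)$.

For $j<i$, there are $i-1-j$ wide gaps between $\sigma$ and $\alpha_j$, and $R_{t_j^-}$ is nonincreasing on this range. Lemma D.2 and (8) give

$$
A_j(\sigma)\le\frac{81}k\,2^{-(i-1-j)}\,\Psi(\sigma).
$$

For $j\ge i$, there are $j-i$ wide gaps between $\beta_j$ and $\sigma$. In the same way,

$$
B_j(\sigma)\le\frac3k\,2^{-(j-i)}\,\Psi(\sigma).
$$

Summing the two geometric series gives

$$
J_{\mathcal G}(\sigma)\le(1+\eta)V(\sigma)+\frac{168}k\Psi(\sigma)\le\Big(1+\eta+\frac{672}k\Big)V(\sigma). \qquad∎
$$

*Completion of the proof.* The difference of two functions $J_{\mathcal G}$ is a finite real exponential sum in $\rho$. It is therefore identically zero or has finitely many real zeros. Hence $(0,\infty)$ is covered by finitely many intervals on each of which one strategy is optimal. In particular, it has a finite cover by served intervals.

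Choose such a cover with the smallest possible number of intervals. By continuity we may take them closed in $(0,\infty)$. After trimming overlaps, we may list them from right to left as $I_1,\dots,I_n$, with neighbors sharing only an endpoint.

The gap between $I_i$ and $I_{i+k}$ is the union of $k-1$ members of the cover. If it were not wide, Lemma D.1 would replace these by at most $k-2$ served intervals, contrary to minimality. So every such gap is wide.

Apply Lemma D.4 to each nonempty residue class of indices modulo $k$. This produces at most $k$ strategies, and shows that

$$
\kappa_k\le1+\eta+\frac{672}k=1+\frac{\ln k+\frac32\ln\ln k+O(1)}k . \qquad∎
$$

## Appendix E: Proof of Theorem 3.4

We use many copies of a bidding instance on which every strategy loses a factor of nearly $e$ on average. The calculation for one copy is the familiar lower bound for randomized bidding [8].

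Consider one block of weights $r,r^2,\dots,r^n$, with $r>1$, and an order $\pi$ of this block. Read $\pi$ backwards, and let $j_1<\dots<j_m=n$ be the successive record indices. Put $j_0=0$. In the notation of Appendix C,

$$
S_\pi(j)\ge\sum_{i:\,j_{i-1}<j}r^{j_i}.
$$

Using $y\ge e\ln y$, we obtain

$$
\sum_{j=1}^n\frac{S_\pi(j)}{r^j}\ge\sum_{i=1}^m\frac{r^{j_i-j_{i-1}}-r^{j_i-n}}{r-1}\ge\frac{en\ln r-r/(r-1)}{r-1}.
$$

Fix $\delta\in(0,1)$. Choose $r$ close to $1$ and then $n$ large, so that for every $\pi$ the average of $S_\pi(j)/r^j$ over $j\in[n]$ is at least $e-\delta$. Each of these ratios lies in $[0,Z]$, where $Z=\sum_{j=1}^nr^j$.

Put $Q=1+Z/\delta$, and take an integer $N>kZ^2/\delta^2$. Form the source of Appendix C on the symbols $(\ell,j)\in[N]\times[n]$, ordered lexicographically, with the increasing weights $Q^\ell r^j$. If $\pi_\ell$ is the order that $\mathcal G$ induces on block $\ell$, then

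$$
S_{\mathcal G}(\ell,j)\ge Q^\ell S_{\pi_\ell}(j). \tag{9}
$$

Indeed, if the suffix defining the left side starts in block $\ell$, it contains the corresponding suffix of $\pi_\ell$. Otherwise it starts in a higher block, with a symbol of weight at least $Q^{\ell+1}\ge Q^\ell Z$.

Fix any $k$ strategies. Choose $\xi_1,\dots,\xi_N$ independently and uniformly from $[n]$, and consider the combination of moments

$$
f=\frac1N\sum_{\ell=1}^N\frac{f_{(\ell,\xi_\ell)}}{Q^\ell r^{\xi_\ell}} .
$$

By Lemma C.1 and (9), the limit of $\mathbb Ef(C_{\mathcal G})$ as $K\to\infty$ is at least

$$
\frac1N\sum_{\ell=1}^N\frac{S_{\pi_\ell}(\xi_\ell)}{r^{\xi_\ell}} .
$$

For fixed $\mathcal G$, this is an average of independent variables in $[0,Z]$, each with mean at least $e-\delta$. By Chebyshev's inequality, it is below $e-2\delta$ with probability at most $Z^2/(N\delta^2)<1/k$. Hence some choice of $(\xi_\ell)$ makes the limit at least $e-2\delta$ for all $k$ strategies.

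For the same choice, take a strategy whose last $N$ guesses are $(N,\xi_N),\dots,(1,\xi_1)$, in this order. It satisfies

$$
S_{\mathcal G}(\ell,\xi_\ell)\le Q^\ell r^{\xi_\ell}+Z\sum_{\ell'<\ell}Q^{\ell'}\le(1+\delta)\,Q^\ell r^{\xi_\ell}.
$$

Its limiting value is therefore at most $1+\delta$.

There are finitely many lists and finitely many choices of $(\xi_\ell)$, so the convergence in $K$ is uniform over them. Thus $\tilde\kappa_k\ge(e-2\delta)/(1+\delta)$. Letting $\delta\to0$ completes the proof. ∎

## References

[1] S. S. Arslan and E. Haytaoglu, "Guessing cost: Bounds and applications to data repair in distributed storage," arXiv:2005.06666.

[2] J. L. Massey, "Guessing and entropy," in *Proc. IEEE Int. Symp. Information Theory*, 1994, p. 204.

[3] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 99–105, 1996.

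[4] W. E. Smith, "Various optimizers for single-stage production," *Naval Research Logistics Quarterly*, vol. 3, pp. 59–66, 1956.

[5] N. Megow and J. Verschae, "Dual techniques for scheduling on a machine with varying speed," arXiv:1211.6216.

[6] W. Höhn and T. Jacobs, "On the performance of Smith's rule in single-machine scheduling with nonlinear cost," *ACM Trans. Algorithms*, vol. 11, no. 4, 2015.

[7] L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella and L. Stougie, "Universal sequencing on an unreliable machine," *SIAM J. Comput.*, vol. 41, no. 3, pp. 565–586, 2012.

[8] M. Chrobak, C. Kenyon, J. Noga and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, pp. 455–478, 2008.

[9] D. Golovin, A. Gupta, A. Kumar and K. Tangwongsan, "All-norms and all-$L_p$-norms approximation algorithms," in *Proc. FSTTCS*, 2008.

[10] S. Gupta, J. Moondra and M. Singh, "Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees," arXiv:2311.03230.

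[11] C. Stein and J. Wein, "On the existence of schedules that are near-optimal for both makespan and total weighted completion time," *Oper. Res. Lett.*, vol. 21, pp. 115–122, 1997.

[12] A. Kupavskii and E. Welzl, "Lower bounds for searching robots, some faulty," arXiv:1707.05077.

[13] D. S. Bernstein, L. Finkelstein and S. Zilberstein, "Contract algorithms and robots on rays: Unifying two scheduling problems," in *Proc. IJCAI*, 2003, pp. 1211–1217.
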